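\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\a{\alpha}
\def\g{\gamma}
\def\G{\Gamma}
\def\ph{\varphi}
\def\la{\lambda}
\def\PP{{\cal P}}
\def\hY{\hat Y}
\def\hG{\hat G}
\def\co{{\rm co}\,}
\def\cco{\overline{\rm co}\,}
\def\hf{\hfill{$\Box$}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\begin{center}\Large{{\bf Linear Programming and the Value at Infinity in Infinite-Horizon Optimal Control Problems with a Noncompact State Constraint}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\bf Abstract.} We determine the Abel and Ces\`aro limits of the optimal values, minimized over the initial state, for a viable discrete time system with continuous dynamics, a compact control set, a closed state constraint and a continuous cost bounded below. It was known that both limits equal the value $g^*$ of a linear program if the dynamics is proper and the optimal processes are uniformly bounded. We remove both assumptions and show that each limit is the minimum of $g^*$ and a value at infinity. A finite limit equals $g^*$, with the linear program solvable, exactly when some asymptotically optimal sequence of occupational measures keeps a positive mass in a compact set. These results also hold for weakly continuous stochastic systems on Polish spaces, under a compactness condition on the sublevel sets of the cost. For proper deterministic dynamics, we show that the Ces\`aro limit is the value of a linear program on the Stone--\v Cech compactification. We also characterize the deterministic systems for which the limits equal $g^*$ for every continuous cost bounded below.

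\section{Introduction}\label{Intro}

Our starting point is the control system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\qquad y(t)\in Y,\quad u(t)\in U(y(t)),\quad t=0,1,\dots
\end{equation}
The set $Y\subset\R^d$ is nonempty and closed, and it may be unbounded. The mapping $U(\cdot)$ is upper semicontinuous, its values are compact subsets of a compact metric space $U_0$, and $f:\R^d\times U_0\to\R^d$ is continuous. Solutions $(y(\cdot),u(\cdot))$ of \eqref{sys} are {\em admissible processes}. We suppose that at least one of them starts from each point of $Y$ (viability). Given a continuous cost $g:\R^d\times U_0\to\R$ bounded below, put
\begin{equation}\label{values}
V_\a(y_0):=\inf\,(1-\a)\sum_{t=0}^\infty\a^tg(y(t),u(t)),\qquad
V(S,y_0):=\inf\,\frac1S\sum_{t=0}^{S-1}g(y(t),u(t)),
\end{equation}
the infima being over admissible processes with $y(0)=y_0$. All these assumptions are in force whenever we refer to system \eqref{sys}. We study the {\em Abel and Ces\`aro limits}
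$$
v^A:=\lim_{\a\to1^-}\inf_{y\in Y}V_\a(y),\qquad v^C:=\lim_{S\to\infty}\inf_{y\in Y}V(S,y).
$$

The {\em linear programming (LP) approach} compares these limits with the least cost $g^*$ of a probability measure that is stationary for the system. For compact $Y$, Gaitsgory, Parkinson and Shvartsman \cite{GPS} proved that $v^A=v^C=g^*$. See \cite{AGG} for stochastic systems and \cite{BGS} for a fixed initial state. Shvartsman \cite{Sh} extended this equality to unbounded $Y$ by means of the one-point compactification, and the method was carried over to continuous time in \cite{Sh2}. The results of \cite{Sh} require $f$ to be {\em proper}, that is,
\begin{equation}\label{proper}
|f(y,u)|\to\infty\ \hbox{ as }|y|\to\infty,\ \hbox{ uniformly in }u.
\end{equation}
They also require that optimal processes exist and lie in one bounded set for all $\a$ and $S$.

In the theory of Markov decision processes, the usual substitute for compactness is a cost that is strictly unbounded \cite{HL,VA,Yu} or near-monotone \cite{AB,Bor}. Like the assumption of \cite{Sh}, these are sufficient conditions that prevent optimal occupational measures from losing mass at infinity. We allow such a loss and find what it costs. Our results are the following.

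\begin{itemize}
\item Both limits exist, and
\begin{equation}\label{main}
v^A=\min\{g^*,g^A_\infty\},\qquad v^C=\min\{g^*,g^C_\infty\},
\end{equation}
where $g^A_\infty$ and $g^C_\infty$ are the limit values obtained when visits to compact sets are heavily penalized. A finite limit equals $g^*$, with the LP problem solvable, if and only if some asymptotically optimal sequence does not lose {\em all} of its mass (Theorem \ref{T-main}). This holds for system \eqref{sys} with no further assumptions, and for the stochastic systems described by (H1) and (H2) below.

\item For system \eqref{sys} with \eqref{proper}, the Ces\`aro limit is always the value of an LP problem on the Stone--\v Cech compactification, and there is no duality gap. The same is true of the Abel limit if $g$ is bounded (Theorem \ref{T-LP}).

\item For system \eqref{sys}, the equality $v^C=v^A=g^*$ holds for every cost if and only if all sufficiently long and sufficiently distant pieces of trajectories repeat a state. Every other system admits a cost with $v^C=0$, $v^A=1$ and $g^*\ge2$ (Theorem \ref{T-all}).
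\end{itemize}

Comparison with a problem at infinity is the idea behind the concentration-compactness principle of Lions \cite{Lions}. The closest precedent for our use of it is in ergodic optimization. Riquelme and Velozo \cite{RV} introduced a value at infinity for geodesic flows in negative curvature, expressed it by penalization, and showed that full escape of mass is the only obstruction to the existence of a maximizing measure. Countable Markov shifts are treated in \cite{Vel}. Our Proposition \ref{P-key} has the same form as \cite[Theorem 1.2]{RV}. That theorem concerns sequences of invariant measures, and its proof closes excursions into periodic orbits. Occupational measures are not invariant, and a control system may have no periodic orbits, so we use a different argument.

Section \ref{Prelim} recalls the results of \cite{GPS,Sh}, introduces the stochastic model and shows that the limits exist. In Section \ref{Compact} we compactify the space of trajectories. Section \ref{S-a} deals with the limits of the sets of occupational measures, and Section \ref{S-b} contains the three main theorems.

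\section{Occupational Measures and Preliminaries}\label{Prelim}

For system \eqref{sys} let
$$
G:=\{(y,u)\,|\ y\in Y,\ u\in U(y),\ f(y,u)\in Y\},\qquad P\ph(y,u):=\ph(f(y,u)).
$$
The set $G$ is closed. We write $z=(y,u)$ and regard functions of $y$ as functions of $z$. The space $\PP(G)$ of Borel probability measures carries the weak topology defined by the space $C_b(G)$ of bounded continuous functions. This topology is metrizable. We use the conventions $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

To treat both criteria at once, call $p=(p_t)_{t\ge0}$ an {\em Abel weight} if $p_t=(1-\a)\a^t$ with $\a\in(0,1)$, and a {\em Ces\`aro weight} if $p_t=1/S$ for $t<S$ and $p_t=0$ for $t\ge S$. Within either family, $p\to\infty$ means that $\a\to1^-$ or $S\to\infty$, respectively. The {\em occupational measure} of a process $z(\cdot)$ with weight $p$ is
$$
\g(Q)=\E\sum_{t=0}^\infty p_t1_Q(z(t)),\qquad Q\subset G\ \hbox{ Borel}.
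$$
The expectation matters only for the random processes introduced below. Let $\G_p$ be the set of these measures over all admissible processes and all initial states. For a Borel function $q$ bounded below, put
$$
m_p(q):=\inf_{\g\in\G_p}\int_Gq\,d\g .
$$
Thus $m_p(g)$ is $\inf_yV_\a(y)$ or $\inf_yV(S,y)$. The LP problem is
\begin{equation}\label{LP}
g^*:=\inf_{\g\in W}\int_Gg\,d\g,\qquad
W:=\Big\{\g\in\PP(G)\,\Big|\int_G(P\ph-\ph)\,d\g=0\ \ \forall\ph\in C_b(Y)\Big\}.
\end{equation}

For compact $Y$ it is shown in \cite{GPS} that, in both families of weights,
\begin{equation}\label{sets}
\liminf_{p\to\infty}(\co\G_p)=\limsup_{p\to\infty}(\co\G_p)=W,
\end{equation}
the lower and upper limits of sets being taken in $\PP(G)$, and that
\begin{equation}\label{equal}
v^A=v^C=g^*.
\end{equation}
For unbounded $Y$, relation \eqref{sets} is proved under \eqref{proper} in \cite[Theorem 4.3]{Sh}. (The test functions there have limits at infinity. This changes neither $W$ nor, by \cite[Proposition 5.1]{Sh}, convergence within $\PP(G)$.) Relation \eqref{equal} is proved in \cite[Theorems 5.4 and 5.7]{Sh} under \eqref{proper} and one more assumption. For bounded $g$ it is (A1): the infima $m_p(g)$, for all weights of both families, are attained by processes lying in a common bounded set $D$. For unbounded $g$ it is (A2): the same holds, with a common $D$, for the costs $\min\{g,M\}$ for all large $M$.

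\medskip

Most of our arguments apply to the following more general model.

\medskip

(H1) {\em $Y$ and $U_0$ are Polish spaces, and $G\subset Y\times U_0$ is a Borel set containing the graph of a Borel map $Y\to U_0$. The dynamics is given by a stochastic kernel $P(dy'|z)$ from $G$ to $Y$ such that $P\ph(z):=\int_Y\ph(y')P(dy'|z)$ is continuous on $G$ for every $\ph\in C_b(Y)$.}

\medskip

(H2) {\em The cost $g:G\to\R$ is bounded below, and $\{(y,u)\in G\,|\ y\in K,\ g(y,u)\le M\}$ is compact for every compact $K\subset Y$ and every $M\in\R$.}

\medskip

Assumptions of this type come from \cite{FKZ}. They impose no growth of $g$ in the state variable. System \eqref{sys} satisfies them with $P(\cdot|z)=\delta_{f(z)}$, because $G$ is closed and has nonempty compact sections.

A {\em mixed process} is a random sequence $z(t)=(y(t),u(t))\in G$ such that the conditional law of $y(t+1)$ given $z(0),\dots,z(t)$ is $P(\cdot|z(t))$ for every $t$. In the general model, an {\em admissible process} is a mixed process with nonrandom $y(0)$. Thus controls may be randomized and may depend on the history, and the sums in \eqref{values} are replaced by their expectations. For system \eqref{sys} we keep the original, nonrandom, admissible processes. The definitions of $\G_p$, $m_p$, $W$ and $g^*$ are unchanged. From now on we assume (H1) and (H2).

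The first lemma collects standard facts; compare \cite{Bor,HL}.

\begin{Lemma}\label{L-mix}
{\rm (a)} The law of a mixed process is a mixture of laws of admissible processes.

{\rm (b)} If $z(\cdot)$ is a mixed process and $q:G\to[0,\infty)$, $\chi:Y\to[0,1]$ are Borel, then for every weight $p$ and every $t$
\begin{equation}\label{cond}
\E\Big[\chi(y(t))\sum_{s=0}^\infty p_sq(z(t+s))\Big]\ge m_p(q)\,\E\chi(y(t)).
\end{equation}

{\rm (c)} For every $\g\in W$ and every weight $p$, there is a random measure $\g^\omega$, belonging to $\G_p$ almost surely, whose mean is $\g$.
\end{Lemma}

{\bf Proof.} (a) In the general model, take regular conditional laws given $y(0)$. The defining property of a mixed process amounts to countably many identities between conditional expectations, so almost all of these laws inherit it. For system \eqref{sys}, almost every sample path of a mixed process solves \eqref{sys}, and we condition on the whole path.

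(b) We may assume that $\E\chi(y(t))>0$. Under the probability with density $\chi(y(t))/\E\chi(y(t))$, the sequence $z(t+\cdot)$ is a mixed process. By (a), its expected $p$-weighted cost is at least $m_p(q)$.

(c) Disintegrate $\g(dy,du)=\nu(dy)\pi(du|y)$. The condition $\g\in W$ says that $\int_GP(\cdot|z)\g(dz)=\nu$. Draw $y(0)$ from $\nu$, and at each time draw $u(t)$ from $\pi(\cdot|y(t))$ and $y(t+1)$ from $P(\cdot|z(t))$. Every $z(t)$ then has law $\g$, so the occupational measure of this mixed process is $\g$. Now apply (a). \hf

\bigskip

Next we compare a long weight with shifted copies of a short one, a device familiar from Tauberian theorems in dynamic programming; compare \cite{LS}.

\begin{Lemma}\label{L-weights}
Fix a weight $p$ and let $w\to\infty$ in one of the families. Suppose that $p$ belongs to the same family or is a Ces\`aro weight. Then, eventually, there are sequences $\la=\la(w)$ such that
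\begin{equation}\label{lambda}
0\le\la_t\le w_t,\qquad \sum_{t+s=n}\la_tp_s\le w_n\ \ \hbox{for all }n,\qquad \sum_t\la_t\to1 .
\end{equation}
\end{Lemma}

{\bf Proof.} If $p$ and $w$ have horizons $N\le S$, take $\la_t=1/S$ for $t\le S-N$ and $\la_t=0$ otherwise. If they have discount factors $\a_0<\a$, take $\la_t=\frac{\a-\a_0}{\a(1-\a_0)}w_t$ and use $\sum_s(\a_0/\a)^s=\a/(\a-\a_0)$. If $p$ has horizon $N$ and $w$ has discount factor $\a$, take $\la_t=\a^{N-1}w_t$. \hf

\begin{Proposition}\label{P-limits}
Let $q:G\to\R$ be Borel and bounded below. In each family of weights, the limit $\lim_{p\to\infty}m_p(q)$ exists in $(-\infty,\infty]$ and equals $\sup_pm_p(q)$. The two limits, denoted by $v^A(q)$ and $v^C(q)$, satisfy
\begin{equation}\label{chain}
v^C(q)\le v^A(q)\le\inf_{\g\in W}\int_Gq\,d\g .
\end{equation}
If $q$ is bounded, then $v^C(q)=v^A(q)$.
\end{Proposition}

{\bf Proof.} Adding a constant, we assume that $q\ge0$. For an admissible process put $a_n=\E q(z(n))$. By \eqref{cond}, $\sum_sp_sa_{t+s}\ge m_p(q)$ for all $t$. For $p$ and $w$ as in Lemma \ref{L-weights}, it follows that $\sum_nw_na_n\ge m_p(q)\sum_t\la_t$. Hence $\liminf_{w\to\infty}m_w(q)\ge m_p(q)$. This gives the first assertion and the first inequality in \eqref{chain}. The second inequality follows from Lemma \ref{L-mix}(c). If $q$ is bounded and $p$ is an Abel weight, then
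$$
m_p(q)\le\frac1S\sum_{t<S}\sum_sp_sa_{t+s}\le\frac1S\sum_{t<S}a_t+\frac{\sup q}{S}\sum_ssp_s .
$$
Minimizing over processes and letting $S\to\infty$, we get $m_p(q)\le v^C(q)$. \hf

\bigskip

In particular, $v^A=v^A(g)$ and $v^C=v^C(g)$ exist, and $v^C\le v^A\le g^*$. When one family of weights has been fixed, we omit the superscript. The {\em value at infinity} for this family is
\begin{equation}\label{ginf}
g_\infty:=\sup_{K,M}v(g+M1_K)=\sup_{K,M,p}m_p(g+M1_K),
\end{equation}
where $K\subset Y$ is compact, $1_K=1_K(y)$ and $M\ge0$. Clearly $g_\infty\ge v$. If $g$ is bounded, then $g^A_\infty=g^C_\infty$.

For system \eqref{sys} there is a more explicit expression. Let $c_r(S)$ be the infimum of $\frac1S\sum_{t<S}g(z(t))$ over admissible processes with $|y(t)|>r$ for $0\le t<S$. If $K=\{y\in Y\,|\ |y|\le r\}$ and $p$ has horizon $S$, then $m_p(g+M1_K)$ lies between $\min\{c_r(S),\inf g+M/S\}$ and $c_r(S)$. Therefore
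\begin{equation}\label{ginf-det}
g^C_\infty=\sup_{r,S}c_r(S).
\end{equation}

\section{Compactification}\label{Compact}

Without \eqref{proper}, the dynamics need not extend continuously to the point at infinity. We therefore compactify the space of trajectories, where the shift is always continuous.

Embed $Y$ and $U_0$ in the Hilbert cube and denote their closures by $\hY$ and $\hat U$. Being Polish, $Y$ and $U_0$ are Borel subsets of these compact metric spaces. Let $\hG$ be the closure of $G$ in $\hY\times\hat U$. Define the lower semicontinuous function $\hat g:\hG\to(-\infty,\infty]$ by
$$
\hat g(z):=\sup\Big\{\inf_{O\cap G}g\ \Big|\ O\hbox{ is a neighborhood of }z\Big\}.
$$

\begin{Lemma}\label{L-ext}
We have $\hat g=g$ on $G$. If $(y,u)\in\hG\setminus G$ and $y\in Y$, then $\hat g(y,u)=\infty$.
\end{Lemma}

{\bf Proof.} Clearly $\hat g\le g$ on $G$. Suppose that $y\in Y$ and $\hat g(y,u)<M$. There are points $(y_n,u_n)\in G$ converging to $(y,u)$ with $g(y_n,u_n)\le M$. Assumption (H2), applied to $K=\{y,y_1,y_2,\dots\}$, shows that $(y,u)\in G$ and $g(y,u)\le M$. Both claims follow. \hf

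\bigskip

Let $\Omega$ be the compact metrizable space of sequences $(z_0,z_1,\dots)$ with $z_t=(y_t,u_t)\in\hG$, and let $T$ be the left shift on $\Omega$. Consider weights $w^k\to\infty$ of one family and measures
\begin{equation}\label{seq}
\g_k\in\G_{w^k},\qquad \sup_k\int_Gg\,d\g_k<\infty .
\end{equation}
Let $Q_k\in\PP(\Omega)$ be the law of an admissible process generating $\g_k$, and put
$$
\mu_k:=\sum_tw^k_t\,Q_k\circ T^{-t}.
$$
The law of $z_0$ under $\mu_k$ is $\g_k$. Since $\PP(\Omega)$ is compact, we may pass to a subsequence along which
\begin{equation}\label{conv}
\mu_k\to\mu\in\PP(\Omega).
\end{equation}
Denote by $\hat\g$ the law of $z_0$ under $\mu$, so that $\g_k\to\hat\g$ in $\PP(\hG)$. Let $\g^0$ be the restriction of $\hat\g$ to $G$, and put
$$
\theta:=\g^0(G),\qquad \Omega_0:=\{z_0\in G\}\subset\Omega .
$$

For Feller chains on locally compact spaces, it is classical that vague limits of time averages are invariant, because a finite subinvariant measure is invariant; see \cite{HL2}. The next proposition applies this idea on $\Omega$.

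\begin{Proposition}\label{P-split}
Assume \eqref{seq} and \eqref{conv}.

{\rm (a)} The measure $\mu$ is $T$-invariant. For $\mu$-almost every sequence, either $z_t\in G$ for all $t$, or $y_t\notin Y$ for all $t$.

{\rm (b)} If $\theta>0$, then $\g^0/\theta\in W$.
\end{Proposition}

{\bf Proof.} The weights are nonincreasing in $t$, so the total variation of $\mu_k\circ T^{-1}-\mu_k$ is at most $2w^k_0\to0$. Since $T$ is continuous, $\mu$ is invariant. Lower semicontinuity and \eqref{seq} give $\int\hat g\,d\hat\g<\infty$. By Lemma \ref{L-ext} and invariance,
\begin{equation}\label{YG}
y_t\in Y\iff z_t\in G\qquad\hbox{for all }t,\ \ \mu\hbox{-almost surely}.
\end{equation}

Take $\ph\in C(\hY)$. Let $F^-$ and $F^+$ be the lower and upper semicontinuous envelopes of $P\ph$ on $\hG$. They are bounded, and both coincide with $P\ph$ on $G$ by (H1). For nonnegative $q\in C(\hG)$, the definition of an admissible process gives
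$$
\int_\Omega q(z_0)\ph(y_1)\,d\mu_k=\int_Gq\,P\ph\,d\g_k .
$$
Passing to the limit, we obtain
$$
\int_{\hG}qF^-\,d\hat\g\le\int_\Omega q(z_0)\ph(y_1)\,d\mu\le\int_{\hG}qF^+\,d\hat\g .
$$
These are inequalities between finite signed measures on $\hG$, so they remain valid for $q=1_G$. For this $q$ the two outer terms agree. As $\ph$ is arbitrary, we get the equality of measures on $\hY$
\begin{equation}\label{markov}
\mu(\Omega_0\cap\{y_1\in\cdot\,\})=\int_GP(\cdot|z)\,\g^0(dz).
\end{equation}

The right-hand side is concentrated on $Y$. In view of \eqref{YG}, this means that $\Omega_0\subset T^{-1}\Omega_0$ up to a null set. The two sets have the same measure, so they coincide up to a null set. Together with \eqref{YG}, this proves (a).

It also follows that the left-hand side of \eqref{markov} equals
$$
\mu(T^{-1}\Omega_0\cap\{y_1\in\cdot\,\})=\mu(\Omega_0\cap\{y_0\in\cdot\,\}),
$$
which is the state marginal of $\g^0$. Integrating $\ph\in C_b(Y)$ against both sides of \eqref{markov} gives (b). \hf

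\section{Generalization of \eqref{sets}}\label{S-a}

Lemma \ref{L-mix} shows that properness is not needed for \eqref{sets}, and that one of the inclusions holds before passing to the limit.

\begin{Theorem}\label{T-sets}
Under {\rm (H1)}, $W\subset\cco\G_p$ for every weight $p$, and \eqref{sets} holds in both families.
\end{Theorem}

{\bf Proof.} If some $\g\in W$ were outside $\cco\G_p$, the separation theorem would give $q\in C_b(G)$ with $\int q\,d\g<m_p(q)$. This contradicts Lemma \ref{L-mix}(c). Since $\PP(G)$ is metrizable, it follows that $W\subset\liminf_p(\co\G_p)$.

If $\g\in\G_p$ is generated by $z(\cdot)$ and $\ph\in C_b(Y)$, summation by parts gives
\begin{equation}\label{defect}
\Big|\int_G(P\ph-\ph)\,d\g\Big|=\Big|\sum_tp_t\,\E[\ph(y(t+1))-\ph(y(t))]\Big|\le2p_0\sup|\ph| .
\end{equation}
This bound is preserved by convex combinations. As $P\ph-\ph\in C_b(G)$ and $p_0\to0$, we conclude that $\limsup_p(\co\G_p)\subset W$. \hf

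\section{Generalization of \eqref{equal}}\label{S-b}

\subsection{The Cost of the Escaping Mass}

\begin{Proposition}\label{P-key}
Assume \eqref{seq} and \eqref{conv}, and let $g_\infty$ correspond to the family of the weights $w^k$. Then
\begin{equation}\label{key}
\liminf_{k\to\infty}\int_Gg\,d\g_k\ge\int_Gg\,d\g^0+(1-\theta)g_\infty .
\end{equation}
\end{Proposition}

{\bf Proof.} Adding a constant to $g$ changes both sides by that constant, so let $g\ge0$. Fix a weight $p$ of the family, a compact set $K\subset Y$, a number $M\ge0$, and a finite number $c$ with $0\le c\le m_p(g+M1_K)$. On $\Omega$ define
$$
J:=\sum_sp_s\hat g(z_s),\qquad I:=\sum_sp_s1_K(y_s).
$$
The function $J\ge0$ is lower semicontinuous. The function $I$ takes values in $[0,1]$ and is upper semicontinuous, because $K$ is closed in $\hY$.

Let $\la^k=\la(w^k)$ be given by Lemma \ref{L-weights}, and put $\mu_k':=\sum_t\la^k_t\,Q_k\circ T^{-t}$. By \eqref{lambda}, $\mu_k-\mu_k'$ tends to zero in total variation, so $\mu_k'\to\mu$. Also by \eqref{lambda},
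\begin{equation}\label{k1}
\int_Gg\,d\g_k\ge\int_\Omega J\,d\mu_k' .
\end{equation}
Take a continuous function $\chi:\hY\to[0,1]$. Apply \eqref{cond} with $1-\chi$ in place of $\chi$ and with $q=g+M1_K$, multiply by $\la_t^k$ and sum over $t$. This gives
\begin{equation}\label{k2}
\int_\Omega(1-\chi(y_0))(J+MI)\,d\mu_k'\ge c\int_\Omega(1-\chi(y_0))\,d\mu_k' .
\end{equation}
From \eqref{k1} and \eqref{k2} we get
$$
\int_Gg\,d\g_k\ge\int_\Omega H_\chi\,d\mu'_k,\qquad H_\chi:=\chi(y_0)J+(1-\chi(y_0))(c-MI).
$$
The function $H_\chi$ is bounded below by $-M$. It is lower semicontinuous, since $\chi(y_0)J=\sup_n\chi(y_0)\min\{J,n\}$. Therefore
$$
\liminf_{k\to\infty}\int_Gg\,d\g_k\ge\int_\Omega H_\chi\,d\mu .
$$

Now choose continuous functions $\chi_n:\hY\to[0,1]$ such that $\chi_n(y_0)\to1_Y(y_0)$ $\mu$-almost surely. Fatou's lemma and \eqref{YG} yield
$$
\liminf_{k\to\infty}\int_Gg\,d\g_k\ge\int_{\Omega_0}J\,d\mu+\int_{\Omega\setminus\Omega_0}(c-MI)\,d\mu .
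$$
By Proposition \ref{P-split}(a), the restriction of $\mu$ to $\Omega_0$ is $T$-invariant, so the first integral on the right equals $\int_Gg\,d\g^0$. By the same proposition, $I=0$ almost surely outside $\Omega_0$, so the second equals $(1-\theta)c$. Taking the supremum over $c$, $p$, $K$ and $M$ gives \eqref{key}. \hf

\subsection{The Limits of the Optimal Values}

Fix a family of weights. When $v<\infty$, a sequence $\g_k\in\G_{w^k}$ with $w^k\to\infty$ is called {\em asymptotically optimal} if $\int g\,d\g_k\to v$. Such sequences exist by the definition of $v$. We say that a sequence {\em escapes} if $\int1_K\,d\g_k\to0$ for every compact $K\subset Y$.

\begin{Theorem}\label{T-main}
Assume {\rm (H1)} and {\rm (H2)}; in particular, the system may be \eqref{sys}. Let $(v,g_\infty)$ be either $(v^A,g^A_\infty)$ or $(v^C,g^C_\infty)$.

{\rm (a)} We have $v=\min\{g^*,g_\infty\}$. Thus $v=g^*$ if and only if $g^*\le g_\infty$.

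{\rm (b)} Let $v<\infty$. An asymptotically optimal sequence that does not escape exists if and only if $v=g^*$ and problem \eqref{LP} has a solution.

{\rm (c)} Let $v<\infty$. If $g^*<g_\infty$, then every asymptotically optimal sequence is relatively compact in $\PP(G)$, and its limit points solve \eqref{LP}. If $g^*\ge g_\infty$ and $Y$ is locally compact, then some asymptotically optimal sequence escapes.
\end{Theorem}

{\bf Proof.} We know that $v\le\min\{g^*,g_\infty\}$, so there is nothing to prove if $v=\infty$. Let $v<\infty$. Every subsequence of an asymptotically optimal sequence has a further subsequence satisfying \eqref{seq} and \eqref{conv}. For the latter, Propositions \ref{P-key} and \ref{P-split}(b) give
\begin{equation}\label{three}
v\ge\int_Gg\,d\g^0+(1-\theta)g_\infty\ge\theta g^*+(1-\theta)g_\infty .
\end{equation}
This proves (a).

(b) Suppose that an asymptotically optimal sequence does not escape. We can choose the subsequence so that $\int1_K\,d\g_k\ge\delta>0$ for some compact $K\subset Y$. Since $K$ is closed in $\hY$, we have $\hat\g\{y\in K\}\ge\delta$, and so $\theta\ge\delta$ by \eqref{YG}. The first inequality in \eqref{three} and $g_\infty\ge v$ give $\int g\,d\g^0\le\theta v$. As $\g^0/\theta\in W$,
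$$
g^*\le\frac1\theta\int_Gg\,d\g^0\le v\le g^* .
$$
Hence $v=g^*$ and $\g^0/\theta$ solves \eqref{LP}.

Conversely, let $\g\in W$ and $\int g\,d\g=v$. Choose a compact $K\subset Y$ with $\int1_K\,d\g\ge3/4$, and take any $w^k\to\infty$. By Lemma \ref{L-mix}(c), $\g$ is the mean of a random measure $\g_k^\omega\in\G_{w^k}$. The event $\{\int1_K\,d\g_k^\omega\ge1/2\}$ has probability at least $1/2$. The random variable $\int g\,d\g_k^\omega-m_{w^k}(g)$ is nonnegative and has mean $\varepsilon_k:=v-m_{w^k}(g)\to0$. Consequently there is $\g_k\in\G_{w^k}$ with
$$
\int_G1_K\,d\g_k\ge\frac12,\qquad \int_Gg\,d\g_k\le m_{w^k}(g)+2\varepsilon_k .
$$
This sequence is asymptotically optimal and does not escape.

(c) If $g^*<g_\infty$, then $v=g^*$, and \eqref{three} forces $\theta=1$ and $\int g\,d\g^0=g^*$. Thus the subsequence converges in $\PP(\hG)$ to a solution $\g^0$ of \eqref{LP}. Open subsets of $G$ are traces of open subsets of $\hG$, so by the portmanteau theorem it converges in $\PP(G)$ as well.

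Now let $g^*\ge g_\infty$, so that $v=g_\infty$, and let $Y$ be locally compact. Take increasing compact sets $K_k$ such that every compact subset of $Y$ lies in one of them, and take $w^k\to\infty$. By \eqref{ginf}, there are $\g_k\in\G_{w^k}$ with $\int(g+1_{K_k})\,d\g_k\le v+1/k$. Since $\int g\,d\g_k\ge m_{w^k}(g)\to v$, this sequence is asymptotically optimal and escapes. \hf

\begin{Corollary}\label{C-det}
For system \eqref{sys}, equality \eqref{equal} holds if and only if $g^*\le\sup_{r,S}c_r(S)$. Moreover, the following statements are equivalent.

{\rm (i)} Equality \eqref{equal} holds, $g^*<\infty$, and problem \eqref{LP} has a solution.

{\rm (ii)} $v^C<\infty$, and there are $r,\delta>0$, horizons $S_k\to\infty$ and admissible processes $(y_k(\cdot),u_k(\cdot))$ whose average costs over these horizons tend to $v^C$, such that $|y_k(t)|\le r$ for at least $\delta S_k$ values of $t<S_k$.
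\end{Corollary}

{\bf Proof.} By \eqref{chain}, equality \eqref{equal} is equivalent to $v^C=g^*$. Apply \eqref{ginf-det} and parts (a) and (b) of Theorem \ref{T-main}. \hf

\bigskip

Assumption (A1) implies (ii) with $\delta=1$. So does (A2), because for $M\ge\sup_Dg$ a process in $D$ that is optimal for $\min\{g,M\}$ is also optimal for $g$. Thus the corollary contains \cite[Theorems 5.4 and 5.7]{Sh}, and it uses neither \eqref{proper} nor the parts of (A1) and (A2) that concern discounting.

In the general model, \eqref{ginf} gives $g_\infty\ge\sup_K\inf\{g(y,u)\,|\ (y,u)\in G,\ y\notin K\}$. The near-monotonicity condition, which asks that the right-hand side exceed $g^*$, therefore implies $g^*<g_\infty$. The next example satisfies none of these earlier conditions.

\bigskip

{\bf Example.} We use a tower over the dyadic adding machine. Let $X$ be the group of $2$-adic integers, identified topologically with the Cantor set in $[0,1]$. Let $U_0$ be a single point, and put
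$$
Y=\{(x,j)\,|\ j=0,1,\dots,\ x\in2^jX\},\qquad
f(x,j)=\begin{cases}(x,j+1),&x\in2^{j+1}X,\\ (x+1,0),&\hbox{otherwise},\end{cases}
$$
the arithmetic in $x$ being $2$-adic. The subgroups $2^jX$ are open and closed in $X$. Hence $Y$ is closed in $\R^2$, and $f$ is continuous on $Y$ and extends continuously to $\R^2$. Condition \eqref{proper} fails, since $f(2^j,j)=(2^j+1,0)$. A trajectory either climbs the infinite column over $0$, or passes through the columns over $x,x+1,\dots$, whose heights are unbounded. So {\em no} trajectory is bounded.

Let $\g\in W$, and let $\nu_j$ be its restriction to level $j$, viewed as a measure on $X$. Invariance at the positive levels says that $\nu_j$ is the restriction of $\nu_0$ to $2^jX$. Since $\g$ is finite, $\nu_0(\{0\})=0$. Invariance at level $0$ then says that $\nu_0$ is invariant under $x\mapsto x+1$, so it is a multiple of the Haar measure. It follows that $W$ consists of exactly one measure, which gives mass $2^{-j-1}$ to level $j$.

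Let $g=1$ on odd levels and $g=0$ on even levels. Then $g^*=1/3$, and $g$ is not near-monotone. As long as a trajectory stays far from the origin, its level grows by one at each step. Hence $c_r(S)=\lfloor S/2\rfloor/S$ for large $r$, and $g^A_\infty=g^C_\infty=1/2$. Theorem \ref{T-main} gives $v^A=v^C=g^*=1/3$. For the cost $1-g$ the LP value is $2/3$, while the value at infinity is still $1/2$, so both limits equal $1/2$. Thus either term in \eqref{main} can be the smaller one.

\subsection{An Exact Linear Programming Problem}

In the rest of the paper we consider only system \eqref{sys}. When $g^C_\infty<g^*$, problem \eqref{LP} does not give the Ces\`aro limit. We show that, under \eqref{proper}, a larger compactification always does.

Let $\beta G$ be the Stone--\v Cech compactification of $G$. A continuous function $q$ on $G$ that is bounded below has a unique continuous extension $q^\beta:\beta G\to[\inf q,\infty]$. Denote by $W^\beta$ the set of Radon probability measures $\g$ on $\beta G$ such that
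$$
\int_{\beta G}(P\ph-\ph)^\beta\,d\g=0\qquad\forall\ph\in C_b(Y).
$$
For a bounded function $\psi$ on $Y$, the dual objective is
$$
d(\psi):=\inf_{(y,u)\in G}\{g(y,u)+\psi(f(y,u))-\psi(y)\}.
$$

For compact $Y$, duality for problem \eqref{LP} is established in \cite{GPS}. Below we construct dual functions by averaging finite-horizon values, a standard device in ergodic optimization (for that subject see \cite{Jen}). To make them continuous we use the Hahn--Kat\v etov--Tong insertion theorem \cite{Tong}: if $b\le h$ are real functions on a metric space, $b$ is upper semicontinuous and $h$ is lower semicontinuous, then $b\le\ph\le h$ for some continuous $\ph$.

\begin{Theorem}\label{T-LP}
Consider system \eqref{sys}.

{\rm (a)} $v^C$ is the supremum of $d(\psi)$ over bounded lower semicontinuous functions $\psi$.

{\rm (b)} If \eqref{proper} holds, then
\begin{equation}\label{exact}
v^C=\sup_{\psi\in C_b(Y)}d(\psi)=\min_{\g\in W^\beta}\int_{\beta G}g^\beta\,d\g .
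\end{equation}
If $g$ is bounded, $v^C$ can be replaced by $v^A$ in both statements.
\end{Theorem}

{\bf Proof.} Let $g\ge0$. For bounded $\psi$, summation along a process gives $V(S,y)\ge d(\psi)-2\sup|\psi|/S$. Hence $d(\psi)\le v^C$.

Fix $S$ and put $M:=S\inf_yV(S,y)<\infty$. Suppose that bounded functions $\ph_0,\dots,\ph_S$ on $Y$ satisfy
\begin{equation}\label{ladder}
\ph_0=0,\qquad\ph_S=M,\qquad\ph_{j+1}(y)\le g(y,u)+\ph_j(f(y,u))\ \hbox{ on }G,\quad 0\le j<S.
\end{equation}
Averaging these inequalities shows that $\psi:=\frac1S\sum_{j<S}\ph_j$ has $d(\psi)\ge M/S$, and $M/S\to v^C$ as $S\to\infty$. For (a) and the first equality in \eqref{exact}, it is therefore enough to solve \eqref{ladder} in lower semicontinuous and in continuous functions, respectively.

(a) Put $g^M:=\min\{g,M\}$, $h_0:=0$ and
$$
h_{j+1}(y):=\min_{u:\,(y,u)\in G}\{g^M(y,u)+h_j(f(y,u))\}.
$$
Since $G$ is closed and $U_0$ is compact, induction shows that the functions $h_j$ are nonnegative, bounded and lower semicontinuous. Along any admissible process,
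$$
\sum_{t<S}g^M(z(t))\ge\min\Big\{M,\sum_{t<S}g(z(t))\Big\}=M,
$$
so $h_S\ge M$. Thus \eqref{ladder} holds with $\ph_j=h_j$ for $j<S$ and $\ph_S=M$.

(b) We construct continuous functions $0\le\ph_j\le h_j$ by backward induction, starting from $\ph_S=M$. Given $\ph_{j+1}$, define for $x\in Y$
$$
b(x):=\max\big(\{0\}\cup\{\ph_{j+1}(y)-g^M(y,u)\,|\ (y,u)\in G,\ f(y,u)=x\}\big).
$$
By \eqref{proper}, the map $f:G\to Y$ has compact fibers and takes closed sets to closed sets. So the maximum is attained, and for $a>0$ the set
$$
\{b\ge a\}=f\big(\{(y,u)\in G\,|\ \ph_{j+1}(y)-g^M(y,u)\ge a\}\big)
$$
is closed. Hence $b$ is upper semicontinuous. From $\ph_{j+1}\le h_{j+1}$ we get $b\le h_j$. The insertion theorem provides a continuous $\ph_j$ with $b\le\ph_j\le h_j$. The inequality $b\le\ph_j$ gives the $j$-th inequality in \eqref{ladder}, and $0\le\ph_0\le h_0$ gives $\ph_0=0$. This proves the first equality in \eqref{exact}.

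For $\psi\in C_b(Y)$, the inequality $g+P\psi-\psi\ge d(\psi)$ extends from $G$ to $\beta G$ by continuity. Integrating it, we see that $\int g^\beta\,d\g\ge v^C$ for all $\g\in W^\beta$. Finally, for each horizon $S$ choose an occupational measure whose cost is at most $\inf_yV(S,y)+1/S$. Let $\g$ be a weak$^*$ cluster point of these measures on $\beta G$. By \eqref{defect}, $\g\in W^\beta$. For every $n$ we have $\int\min\{g^\beta,n\}\,d\g\le v^C$, so $\int g^\beta\,d\g\le v^C$ by monotone convergence. This completes the proof of \eqref{exact}.

The last assertion of the theorem follows from Proposition \ref{P-limits}. \hf

\bigskip

{\bf Example.} Assumption \eqref{proper} cannot be dropped from part (b). Let $Y=[0,\infty)$ and $U_0=\{0,1\}$. Let $U(y)=\{0,1\}$ if $y$ is a positive integer, and $U(y)=\{0\}$ otherwise. Put $g(y,u)=1-u$ and $f(y,u)=u\rho(y)$, where $\rho\ge0$ is continuous and $\rho(1),\rho(2),\dots$ enumerate the positive rationals that are not integers. Each process uses $u=1$ at most once, so $v^C=1$. If $\psi\in C_b(Y)$, then
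$$
d(\psi)+\inf\psi\le d(\psi)+\psi(n)\le\psi(\rho(n)),\qquad n=1,2,\dots
$$
The points $\rho(n)$ are dense in $Y$, and therefore $d(\psi)\le0$.

\subsection{Systems for which \eqref{equal} Holds for Every Cost}

It remains to ask when the dynamics alone guarantees \eqref{equal}. Consider the following condition.

\medskip

(R) {\em There are $r$ and $N$ such that every admissible process with $|y(t)|>r$ for $0\le t\le N$ satisfies $y(s)=y(t)$ for some $0\le s<t\le N$.}

\begin{Theorem}\label{T-all}
Consider system \eqref{sys}.

{\rm (a)} If {\rm (R)} holds, then $v^C=v^A=g^*$ for every continuous cost bounded below.

{\rm (b)} If {\rm (R)} fails, then there is a continuous, possibly unbounded, cost $g\ge0$ for which
$$
v^C=0,\qquad v^A=1,\qquad g^*\ge2 .
$$
Consequently, each of the equalities $v^C=v^A$, $v^A=g^*$ and $v^C=g^*$ holds for all continuous costs bounded below if and only if {\rm (R)} holds.
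\end{Theorem}

{\bf Proof.} (a) Let $g\ge0$ and $S>N$, and take a process with $|y(t)|>r$ for $t<S$. If $y(s)=y(t)$ with $s<t<S$, then the uniform distribution on $z(s),\dots,z(t-1)$ belongs to $W$, so these steps cost at least $(t-s)g^*$. Deleting them leaves an admissible process. Repeat the deletion until the states remaining from $y(0),\dots,y(S-1)$ are distinct. By (R), at most $N$ of them remain, so at least $S-N$ steps were deleted. Hence $c_r(S)\ge(1-N/S)g^*$, and Corollary \ref{C-det} applies.

(b) Put $L_1=1$, $L_{n+1}=2^{L_n+1}$ and $r_1=1$. Given $r_n$, use the failure of (R) to choose an admissible process $z_n(\cdot)=(y_n(\cdot),u_n(\cdot))$ whose states $y_n(0),\dots,y_n(L_n)$ are distinct and have norms greater than $r_n$. Let
$$
D_n:=\{y\in Y\,|\ |y|\le r_n\}\cup\{y_n(0)\}.
$$
Since $f$ is continuous and $U_0$ is compact, the states reachable from $D_n$ in at most $L_{n+2}$ steps form a bounded set. Choose $r_{n+1}>r_n+1$ greater than all their norms. Then the sets $D_n$ increase to $Y$, and the points $y_n(0),\dots,y_n(L_n)$ lie in $A_n:=\{r_n<|y|<r_{n+1}\}$.

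Using bump functions around these points, choose continuous functions $\psi,\eta\ge0$ on $\R^d$ that vanish outside $\bigcup_nA_n$ and have the following properties:
\begin{itemize}
\item for all $n$, $\psi\le L_n$ on $A_n$ and $\psi(y_n(t))=t$ for $0\le t\le L_n$;
\item for odd $n$, $\eta\le L_{n+1}$ on $A_n$ and $\eta(y_n(t))=2^{t+1}-2$ for $0\le t\le L_n$;
\item for even $n$, $\eta=0$ on $A_n$.
\end{itemize}
We claim that, for even $n$, every admissible process starting in $D_n$ satisfies
\begin{equation}\label{growth}
\max\{\psi(y(t)),\eta(y(t))\}\le\max\{L_n,t\}\qquad\hbox{for all }t.
\end{equation}
On $A_j$ with $j\le n$, both functions are at most $L_n$. If $y(t)\in A_j$ with $j>n$, both are at most $L_{j+1}$. In this case $y(0)\in D_{j-1}$, so $t>L_{j+1}$ by the choice of $r_j$. This proves \eqref{growth}.

Define $g:=g_1+g_2$, where
$$
g_1(y,u):=\big(1+\psi(y)-\psi(f(y,u))\big)^+,\qquad
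g_2(y,u):=\big(1+\eta(y)-\tfrac12\eta(f(y,u))\big)^+ .
$$
For $t<L_n$, the cost $g(z_n(t))$ is $0$ if $n$ is odd and $1$ if $n$ is even. The processes with odd $n$ show that $v^C=0$.

For even $n$, \eqref{growth} gives
$$
V_\a(y_n(0))\le1+(1-\a)\sum_{t\ge L_n}\a^t(2+2t).
$$
The right-hand side tends to $1$ as $n\to\infty$ with $\a$ fixed, so $v^A\le1$. On the other hand, along every admissible process
$$
\sum_{t<S}2^{-t}g_2(z(t))\ge\sum_{t<S}2^{-t}+\eta(y(0))-2^{-S}\eta(y(S)).
$$
The last term tends to zero by \eqref{growth}. Therefore $m_p(g_2)\ge1$ for the Abel weight $p$ with $\a=1/2$. By Proposition \ref{P-limits}, $v^A\ge v^A(g_2)\ge1$, and $\int g_2\,d\g\ge1$ for all $\g\in W$.

It remains to show that $\int g_1\,d\g\ge1$ for $\g\in W$, and we may assume this integral to be finite. Put $\psi_M:=\min\{\psi,M\}\in C_b(Y)$. By the definition of $W$,
$$
\int_G(1+\psi_M-P\psi_M)^+\,d\g\ge\int_G(1+\psi_M-P\psi_M)\,d\g=1 .
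$$
The integrand on the left is at most $1+(\psi-P\psi)^+\le1+g_1$, and it tends to $g_1$ as $M\to\infty$. Dominated convergence gives $\int g_1\,d\g\ge1$. Hence $g^*\ge2$. \hf

\bigskip

{\bf Example.} Condition (R) holds if $Y$ is compact, so part (a) contains the equality \eqref{equal} of \cite{GPS}. It also holds for $y(t+1)=Ay(t)+Bu(t)$ on $\R^d$ with nilpotent $A$ and a compact control set, although this system is not proper. It fails for the system $y(t+1)=y(t)+u(t)$, $u(t)\in\{0,1\}$, $Y=[0,\infty)$, which serves as the example in \cite{Sh}. That system is proper, so part (b) also shows that, for unbounded costs, $v^C$ cannot in general be replaced by $v^A$ in \eqref{exact}.

\end{document}
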